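# A sharp condition number threshold for the Gauss-Newton-based BFGS method with filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krejić, Lužanin and Stojkovska added a multidimensional filter to the Gauss-Newton-based BFGS method of Li and Fukushima and gave a global convergence theorem. We determine when that theorem can be strengthened to a worst-case iteration bound for strongly convex functions with Lipschitz Hessian. If the condition number is at most $3+2\sqrt2$, the method converges linearly, with or without the filter, with constants depending only on the problem class and the parameters. Above this value there is in general no bound at all. For the identity initial matrix and under one mild restriction on the line search parameters, we construct a suitably scaled $C^\infty$ strongly convex function of two variables on which the iteration count exceeds any prescribed growth rate as the initial point approaches the origin. In particular, the expected number of iterations from a random initial point can be infinite. A stricter update safeguard restores the linear bound for every condition number.

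**Key words.** BFGS method, filter methods, worst-case complexity, lower bound, unconstrained minimization

**AMS subject classification.** 65H10, 90C53, 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $\nabla^2f$ is Lipschitz continuous and $\mu I\preceq\nabla^2 f\preceq LI$ with $\mu>0$. We write $g=\nabla f$ and call $L/\mu$ the condition number.

The classical BFGS method is well understood on this class. Building on the potential function of Byrd and Nocedal [1], Rodomanov [11] and Jin, Jiang and Mokhtari [5] proved global iteration bounds for every condition number. The divergence examples in [2, 9] use nonconvex functions, and the slow quadratic examples of Powell [10] start from an ill-conditioned matrix.

In [7], Li and Fukushima introduced the Gauss-Newton-based BFGS method, which uses values of $g$ only. Its matrices approximate $(\nabla^2f)^2$ and are updated with

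$$s_k=x_{k+1}-x_k,\qquad \delta_k=g(x_{k+1})-g(x_k),\qquad y_k=g(x_k+\delta_k)-g(x_k). \tag{2}$$

A norm descent version is given in [4]. Krejić, Lužanin and Stojkovska [6] applied the method to minimization and combined it with a variant of the filter of Gould, Leyffer and Toint [3]. For the functions considered here, Theorem 3.3 of [6] says that the iterates converge to the minimizer, provided that the filter entries are bounded. The results of [4, 6, 7] are asymptotic, and we know of no earlier worst-case bound, upper or lower, for the methods of [6, 7].

In this paper we show that the existence of such a bound is decided by the number

$$\kappa_*=3+2\sqrt2\approx5.83 .$$

If $L/\mu\le\kappa_*$, then $\|g(x_k)\|\le C\theta^k$ with $\theta<1$. The constants depend only on $n,\mu,L$, the Lipschitz constant of the Hessian, a bound on $\|g(x_0)\|$ and the parameters. Boundedness of the filter entries need not be assumed.

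Now let $\kappa>\kappa_*$, and suppose that the parameters of Section 2 satisfy $B_0=I$ and $\varepsilon_0>\sigma_1$, as they do in the experiments of [6]. For any nonincreasing function $N$ we construct one $f\in C^\infty(\mathbb R^2)$, with $L/\mu=\kappa$ and a suitable small $\mu$, such that

$$1\le\|g(x_k)\|\le3\quad\text{for all }k\le N(\|x_0\|)$$

whenever $x_0$ lies in a punctured disc around the origin. Thus the failure is not confined to a set of initial points of measure zero, and the filter does not prevent it.

The constant $\kappa_*$ is known from Strang's work [12] on the definiteness of $GG'+G'G$ for positive definite $G,G'$. It enters here because $y_k$ is obtained from $s_k$ through two different averaged Hessians. Our contribution is to show that it is the exact boundary for the complexity of the algorithm.

Section 2 recalls the algorithm. The upper bound is proved in Section 3 and the lower bound in Section 4.

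## 2 Algorithm

The norm is Euclidean, $\hat v=v/\|v\|$, $g_k=g(x_k)$ and $H_k=B_k^{-1}$. Fix a partition $I_1,\dots,I_m$ of $\{1,\dots,n\}$ and put $\phi(v)=(\|v_{I_1}\|,\dots,\|v_{I_m}\|)^T$, so that $\|\phi(v)\|=\|v\|$. A *filter* $\mathcal F$ is a finite list of such vectors. A trial point with gradient $v$ is *acceptable* if

$$\forall\varphi\in\mathcal F\quad\exists i\quad \phi_i(v)<\varphi_i-\gamma\max\{\|\varphi\|,\|v\|\}. \tag{3}$$

**ALGORITHM GNbBFGSf** [6].

**Step 0.** Fix $x_0$, a symmetric positive definite $B_0$, numbers $r,\gamma\in(0,1)$ and $\sigma_1,\sigma_2,\lambda_{-1}>0$, and numbers $\varepsilon_k>0$ with $\varepsilon:=\sum_{k\ge0}\varepsilon_k<\infty$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise compute

$$q_k=\lambda_{k-1}^{-1}\big(g(x_k+\lambda_{k-1}g_k)-g_k\big),\qquad p_k=-H_kq_k. \tag{4}$$

**Step 2.** Let $\lambda_k$ be the first $\lambda$ among $1,r,r^2,\dots$ for which $v=g(x_k+\lambda p_k)$ satisfies (3) or

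$$\|v\|^2-\|g_k\|^2\le-\sigma_1\|\lambda g_k\|^2-\sigma_2\|\lambda p_k\|^2+\varepsilon_k\|g_k\|^2. \tag{5}$$

If this $v$ violates (5), insert $\phi(v)$ into $\mathcal F$ and delete the older entries that are componentwise at least $\phi(v)$. Such an iteration is called a *filter step*.

**Step 3.** Set $x_{k+1}=x_k+\lambda_kp_k$ and compute (2).

**Step 4.** If $y_k^Ts_k>0$, set

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)+\frac{s_ks_k^T}{y_k^Ts_k}. \tag{6}$$

Otherwise set $H_{k+1}=H_k$.

**Step 5.** Increase $k$ by one and return to Step 1.

We treat all three variants tested in [6]. *Variant I* starts with $\mathcal F=\{\phi(g_0)\}$, and *Variant II* starts with $\mathcal F=\varnothing$. *Variant 0* has no filter. To cover the original method of [7], we allow Variant 0 an optional test that accepts $\lambda=1$ when

$$\|g(x_k+p_k)\|\le\rho\|g_k\|, \tag{7}$$

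where $\rho\in(0,1)$ is fixed. The *second test* means (3) or (7), whichever is in use.

In Section 3 we also consider replacing the condition $y_k^Ts_k>0$ in Step 4 by

$$y_k^Ts_k\ge\tfrac12\|\delta_k\|^2. \tag{8}$$

This is a cautious update in the spirit of [8].

## 3 Convergence result

**Assumptions.**

**S1** On $\mathbb R^n$ we have $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and $\nabla^2f$ is Lipschitz with constant $\Lambda>0$.

**S2** $\|g_0\|\le R$.

**S3** Either $L/\mu\le\kappa_*$ and Step 4 is as stated, or Step 4 uses (8).

In this section $C,c,C_1,c_0,\dots$ are positive constants that depend only on $n,\mu,L,\Lambda,R$ and the parameters of the algorithm, unless a further dependence is indicated.

**Lemma 3.1** *Under S1 and S3 there is $c_0>0$ such that every performed update has $y_k^Ts_k\ge c_0\|s_k\|^2$ and every skipped update has $\|s_k\|\ge c_0$.*

**Proof.** We omit $k$. We have $\delta=Gs$ and $y=G'\delta$, where $G$ and $G'$ are the averages of $\nabla^2f$ over $[x,x+s]$ and $[x,x+\delta]$.

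Suppose that (8) is used. A performed update has $y^Ts\ge\mu^2\|s\|^2/2$. Moreover

$$\big|y^Ts-\|\delta\|^2\big|=|s^T(G'-G)\delta|\le\Lambda(1+L)\|s\|^2\|\delta\|,$$

so a skipped update has $\|s\|\ge\mu/(2\Lambda(1+L))$.

Now let $L/\mu\le\kappa_*$. We show that $y^Ts\ge c_0\|s\|^2$ always holds, so that no update is skipped. Put $\alpha=(L+\mu)/2$ and $\beta=(L-\mu)/2$. The vectors $v=Gs$ and $v'=G's$ lie within $\beta\|s\|$ of $\alpha s$. Hence

$$2y^Ts=2v^Tv'=\|v+v'-\alpha s\|^2+\alpha^2\|s\|^2-\|v-\alpha s\|^2-\|v'-\alpha s\|^2\ge(\alpha^2-2\beta^2)\|s\|^2 .$$

This is a form of Strang's estimate [12]. It settles the case $L/\mu<\kappa_*$, in which $\alpha^2>2\beta^2$.

If $L/\mu=\kappa_*$, then $\alpha=\sqrt2\beta$. Suppose that $y^Ts/\|s\|^2\to0$ along some sequence of functions, points and steps. By the Arzelà–Ascoli theorem, a subsequence of the maps $w\mapsto(g(x+\|s\|w)-g(x))/\|s\|$ converges locally uniformly to a map $F$. Then $F(0)=0$, the map $F-\alpha\,\mathrm{id}$ is $\beta$-Lipschitz, and $F$ has zero circulation along every triangle. There is also a unit vector $s$ such that $\delta=F(s)$ and $y=F(\delta)$ satisfy $y^Ts=0$.

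Since $\|F(w)-\alpha w\|\le\beta\|w\|$, the angle between $w$ and $F(w)$ is at most $45^\circ$, with equality only if $\|F(w)\|=\beta\|w\|$. So $s,\delta,y$ are coplanar, and each of the two consecutive angles is $45^\circ$. Identifying their plane with $\mathbb C$, we get $F(w)=\frac\alpha2(1+i)w$ for $w=0,s,\delta$.

Thus $F-\alpha\,\mathrm{id}$ attains its Lipschitz constant between any two vertices of this triangle, and it is therefore affine on each side. Hence $F(w)=\frac\alpha2(1+i)w$ on the whole boundary. The circulation is then $\alpha$ times the area of the triangle, a contradiction. □

The next lemma uses the maximum in (3). In particular, it shows that the boundedness assumption A0 of [6] always holds.

**Lemma 3.2** *Let $\varphi^1,\varphi^2,\dots$ be all vectors that ever belong to the filter, in order of insertion. Then $\gamma\|\varphi^l\|<\|\varphi^j\|$ for $j<l$. For every $t>0$, at most $J=(1+2/\gamma)^m$ of these vectors have norm in $(t/2,t]$.*

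**Proof.** When $\varphi^l$ is tested, the filter contains an entry that is componentwise at most $\varphi^j$. By (3), $0\le\varphi^l_i<\varphi^j_i-\gamma\|\varphi^l\|$ for some $i$, which proves the first claim. It also shows that the entries with norm in $(t/2,t]$ give distinct integer vectors $\lfloor2\varphi^l/(\gamma t)\rfloor\in[0,2/\gamma]^m$. □

There is a constant $\sigma>0$ such that every step other than a filter step satisfies

$$\|g_{k+1}\|^2\le(1+\varepsilon_k-\sigma\lambda_k^2)\|g_k\|^2-\sigma\|s_k\|^2. \tag{9}$$

For (5) this is immediate, and for (7) it follows from $\|s_k\|\le2\|g_k\|/\mu$.

We now introduce the potential of [1], weighted at the solution as in [5, 11]. Let $G_*$ be the Hessian at the minimizer $x^*$, and put

$$\tilde B_k=G_*^{-1}B_kG_*^{-1},\qquad\psi_k=\operatorname{tr}\tilde B_k-\ln\det\tilde B_k-n\ge0 .$$

We have $\psi_0\le C$, and a bound on $\psi_k$ bounds both $\|B_k\|$ and $\|H_k\|$. For $y^Ts>0$ define

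$$\Delta(s,y)=(t-1-\ln t)-\ln\cos^2\angle(s,y)\ge0,\qquad t=\|y\|^2/y^Ts,$$

and let $\Delta_k=\Delta(G_*p_k,G_*^{-1}B_kp_k)$. For a performed update, the BFGS trace and determinant formulas give

$$\psi_{k+1}=\psi_k-\Delta_k+\Delta(G_*s_k,G_*^{-1}y_k).$$

The function $\Delta$ is invariant under a common scaling of its arguments and vanishes for $y=s$. For $\|s\|=1$ it is Lipschitz in $y$ on $\{y:y^Ts\ge c,\ \|y\|\le C\}$. Also, $\|x-x^*\|\le\|g(x)\|/\mu$ and $\|\delta_k\|\le\|g_k\|+\|g_{k+1}\|$, so S1 gives

$$\|y_k-G_*^2s_k\|\le C(\|g_k\|+\|g_{k+1}\|)\|s_k\|.$$

By Lemma 3.1 and $\|y_k\|\le L^2\|s_k\|$, every performed update therefore satisfies

$$\psi_{k+1}+\Delta_k\le\psi_k+C_1(\|g_k\|+\|g_{k+1}\|). \tag{10}$$

**Lemma 3.3** *Let S1 hold. If $\Delta_k\le A$ and $\|g_k\|\le R'$, then $\max\{\lambda_{k-1},\lambda_k\}\ge\bar\lambda$, where the constant $\bar\lambda>0$ depends also on $A$ and $R'$.*

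**Proof.** The bound on $\Delta_k$ keeps $t$ and the cosine in its definition in compact subsets of $(0,\infty)$. Since $B_kp_k=-q_k$ and $\mu\|g_k\|\le\|q_k\|\le L\|g_k\|$, we obtain $\|p_k\|\le C\|g_k\|$ and $q_k^Tp_k\le-c\|g_k\|^2$. Furthermore $\|q_k-\nabla^2f(x_k)g_k\|\le\Lambda\lambda_{k-1}\|g_k\|^2/2$. Taylor's formula now yields

$$\|g(x_k+\lambda p_k)\|^2-\|g_k\|^2+\sigma_1\|\lambda g_k\|^2+\sigma_2\|\lambda p_k\|^2\le\lambda\big(-2c+C(\lambda+\lambda_{k-1})\big)\|g_k\|^2 .$$

Put $\lambda_*=\min\{1,c/C\}$. If $\lambda_{k-1}\le\lambda_*$, every $\lambda\le\lambda_*$ satisfies (5), and so $\lambda_k\ge r\lambda_*$. □

**Lemma 3.4** *Let S1–S3 hold. Suppose that $\|g_0\|$ plus the sum of $\|g_{k+1}\|$ over the filter steps $k<K$ is at most $R_1$. Then $\psi_K\le C$, where $C$ depends also on $R_1$ but not on $K$.*

**Proof.** Split $0,\dots,K$ into blocks, starting a new block after each filter step. In a block starting at $i_0$, (9) gives

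$$\|g_k\|\le\|g_{i_0}\|\exp\Big(\frac\varepsilon2-\frac\sigma2\sum_{i_0\le i<k}\lambda_i^2\Big). \tag{11}$$

In particular $\|g_k\|\le R':=R_1\exp(\varepsilon/2)$ for $k\le K$.

Summing (9) shows that the steps inside a block satisfy $\sum\|s_k\|^2\le C\|g_{i_0}\|^2$. A filter step satisfies $\mu\|s_k\|\le\|g_k\|+\|g_{k+1}\|$. Hence $\sum_{k<K}\|s_k\|^2\le CR_1^2$, and by Lemma 3.1 at most $C$ updates are skipped.

Put $W=\sum_{k\le K}\|g_k\|$ and $A=4C_1R'$. Call $k<K$ *regular* if its update is performed and $\Delta_k\le A$. By (10), at most $C+(\psi_0+2C_1W)/A$ indices are not regular. They contribute at most $C+W/2$ to $W$.

If $k$ is the $l$-th regular index of its block, Lemma 3.3 shows that the sum in (11) is at least $(l-2)\bar\lambda^2/2$. So the regular indices of a block contribute at most $C\|g_{i_0}\|$ to $W$. Altogether $W\le C+W/2$. Thus $W\le C$, and (10) gives $\psi_K\le\psi_0+2C_1W\le C$. □

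**Theorem 3.5** *Let S1–S3 hold. There are $C>0$ and $\theta\in(0,1)$, depending only on $n,\mu,L,\Lambda,R$ and the parameters, such that all iterates of each variant satisfy*

$$\|g_k\|\le C\theta^k . \tag{12}$$

**Proof.** The first filter entry has norm at most $C$. In Variant I this is S2. In Variant II, let $K$ be the first filter step. Lemma 3.4 with $R_1=R$ bounds $\|H_K\|$, and then $\|g_{K+1}\|\le(1+L^2\|H_K\|)\|g_K\|\le C$.

By Lemma 3.2, all entries have norm at most $C/\gamma$, and their norms sum to at most $2JC/\gamma$. Lemma 3.4 now applies to every $K$ with the same $R_1$. Hence $\|g_k\|,\|B_k\|,\|H_k\|$ and $\Delta_k$ are bounded by a constant. Consequently, for all $k$,

$$\|g_{k+1}\|\le C_2\|g_k\|,\qquad\max\{\lambda_{k-1},\lambda_k\}\ge\bar\lambda ,$$

where we take $C_2\ge1$.

Fix $K$ with $g_K\ne0$, and let $F$ be the number of filter steps before $K$. By (11), the last of their entries has norm at least $\exp(-\varepsilon/2)\|g_K\|$. By Lemma 3.2, all of them have norm at least $\gamma\exp(-\varepsilon/2)\|g_K\|$. Counting dyadic intervals gives $F\le CX$, where $X=\ln(C_3/\|g_K\|)$ and $C_3$ is large enough that $X\ge1$. On the other hand, (9) gives

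$$\ln\|g_K\|\le\ln R+\frac\varepsilon2+F\Big(\ln C_2+\frac\sigma2\Big)-\frac{\sigma\bar\lambda^2}4(K-1).$$

Therefore $K\le CX$, which is (12). □

The rate in (12) cannot be made superlinear for all parameters. In Variant I, take $\gamma\ge1/\sqrt m$, $f=\nu\|x\|^2/2$ and $x_0\ne0$ with all $\phi_i(x_0)$ equal. Then (3) never holds, and for small $\nu$ the test (5) forces $\|s_k\|\le\|x_k\|/2$.

## 4 Lower bound

In this section Step 4 has its original safeguard, $B_0=I$ and $\varepsilon_0>\sigma_1$. The variant and the other parameters are arbitrary but fixed. Until the final corollary, $n=2$ and $\kappa>\kappa_*$.

We shall produce one update with a very small positive $y_k^Ts_k$. It keeps the following iterates close to a line that misses the minimizer. They approach the point of smallest gradient on that line, but neither acceptance test lets them jump to it.

For $a\in(1.9,2.1)$ put $b=(a,1)^T$, $u=(1,1)^T$, $e=-\hat u$ and

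$$P=\frac1{a-1}\begin{pmatrix}1&-1\\-1&2a-1\end{pmatrix},\qquad Q=\begin{pmatrix}3&-1\\-1&1\end{pmatrix}.$$

Then

$$Pb=u,\qquad Pu=(0,2)^T,\qquad Qu=(2,0)^T,\qquad e^TQPe=0. \tag{13}$$

For $a=2$ both matrices have eigenvalues $2\pm\sqrt2$, whose ratio is $\kappa_*$. So for $a$ close to $2$ there are $\tau,\mu_1>0$ such that every symmetric matrix within $2\tau$ of the segment $[P,Q]$ has its spectrum in $[\mu_1,\kappa\mu_1]$.

Let $\gamma_a=1/\|b\|$ if $m=2$, and $\gamma_a=1-a/\|b\|$ if $m=1$. Put $\rho=0$ if (7) is not used. Fix $a$ as above with $\gamma\ne\gamma_a$ and $\rho\ne a/\|b\|$. We distinguish two cases, and in each we define an index $j$ and a vector $b'=(a,\xi)^T$.

*Case A.* This is Variant I with $\gamma>\gamma_a$, or Variant 0 with $\rho<a/\|b\|$. Put $j=0$ and $\xi=1$.

*Case B.* This covers all other situations, including Variant II. Put $j=2$. Take $\xi\in(0,\gamma)$ so small that $\rho\|b'\|<a$, and that the second test accepts $b'$ strictly when $g_k=g_0=b$ and the filter is the initial one. Two more upper bounds on $\xi$, depending only on $a$ and $\tau$, appear in the proof of Theorem 4.4.

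In both cases we have

$$a>\rho\|b'\|\quad\text{and, if there is a filter,}\quad\phi_i\big((a,0)^T\big)>\phi_i(b')-\gamma\|b'\|\ \text{ for all }i. \tag{14}$$

Let $\Sigma=\{a\}\times[0,\xi]$ and $\pi(x)=(2,-3)x$.

**Lemma 4.1** *There is $\beta>0$ such that $\operatorname{dist}(g_k,\Sigma)\le\beta$ and $\|\hat p-e\|\le\beta$ imply*

$$1<\|g_k\|<3,\qquad\pi(g_k)>0,\qquad\pi(p)>\|p\|/2,\qquad\pi(Pp)>0 .$$

*Suppose in addition that the filter, if there is one, has an entry within $\beta$ of $\phi(b')$. Then the second test rejects every gradient $g_k+tPp$, $t\ge0$, with strict inequalities.*

**Proof.** The displayed inequalities hold for $g_k\in\Sigma$ and $p=e$, so they hold for small $\beta$. Let $v=g_k+tPp$. If $\|v\|\ge3/\gamma$, then $v$ is rejected, because $g_k$ and the given entry have norm below $3$. Otherwise the first coordinate of $v$ is $a+O(\beta/\gamma)$, since $Pe$ is vertical. Replacing the second coordinate of $v$ by zero increases neither $\|v\|$ nor any $\phi_i(v)$. So (14) gives the claim for small $\beta$. □

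Our function will be a local modification of

$$f^0(x)=b^Tx+\frac\nu2x^TPx,\qquad g^0(x)=b+\nu Px,$$

with small $\nu>0$. Note that (5) and $\|g_k\|\le3$ imply $\|\lambda p_k\|\le S:=3\sqrt{(1+\varepsilon)/\sigma_2}$.

**Lemma 4.2** *There is $\beta_1>0$ such that the following holds for all small $\nu$. Let $\mathcal K$ be a compact set of quadruples $(x,s,y,H)$ with $s,y\ne0$, $H\succ0$, $\|g^0(x)-b'\|\le\beta_1$ and $\|\hat s-e\|\le\beta_1$. When $y^Ts>0$, run the algorithm on $f^0$ with the test (5) alone, starting from $x_{j+1}=x$ and from the update $H_{j+1}$ of $H$ by $(s,y)$. Then for every $T$ there is $\eta_T>0$ such that all quadruples in $\mathcal K$ with $0<y^T\hat s\le\eta_T$ give*

$$\operatorname{dist}(g_k,\Sigma)<\beta,\qquad\|\hat p_k-e\|<\beta\qquad(j<k\le T). \tag{15}$$

**Proof.** The function $t\mapsto\|g^0(x+t\hat s)\|$ is smallest at

$$t^*=-\frac{g^0(x)^TP\hat s}{\nu\|P\hat s\|^2}.$$

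If $g^0(x)=b'$ and $\hat s=e$, then $t^*=\xi/(\sqrt2\nu)$, and the gradient runs through $\Sigma$ for $0\le t\le t^*$. So we can choose $\beta_1<\beta$, independently of $\nu$, such that always $t^*\ge\xi/(2\nu)$ and $\operatorname{dist}(g^0(x+t\hat s),\Sigma)<\beta$ on $[0,t^*]$. Let $k_0$ be such that $\varepsilon_k\le\sigma_1$ for $k\ge k_0$. We require

$$\nu^2\|P\|^2<\sigma_2,\qquad\xi/(2\nu)>(k_0+1)S .$$

If the lemma fails for some $T$, then (15) is violated along a sequence in $\mathcal K$ with $\eta:=y^Ts\downarrow0$. We pass to subsequences freely. Let the quadruples converge to $(\bar x,\bar s,\bar y,\bar H)$, let $v=\bar s/\|\bar s\|$, and let $t^*$ refer to the limit. We prove by induction on $k>j$ that

$$x_k\to\bar x+t_kv\ \text{ with }0\le t_k<t^*,\qquad\hat p_k\to v,\qquad\det H_k/\|p_k\|\to0. \tag{16}$$

This contradicts the violation of (15).

On $f^0$ we have $q_k=\nu Pg_k$ and $y_k=\nu^2P^2s_k$. The first limit in (16) therefore implies

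$$v^Tq_k\to-\nu^2\|Pv\|^2(t^*-t_k). \tag{17}$$

For $k=j+1$ we have $t_k=0$. By (6), $\eta^2H_{j+1}\to(\bar y^T\bar H\bar y)\,\bar s\bar s^T$, so $\eta^2p_{j+1}$ tends to a positive multiple of $v$. Also $\det H_{j+1}=\det H\cdot s^TH^{-1}s/\eta=O(1/\eta)$. This proves (16) for $k=j+1$.

Assume (16) for $k$. If $k>j+1$, assume also that $p_k\to(t^*-t_k)v$ and that eventually $\lambda_k\le r$. Then $x_{k+1}\to\bar x+t_{k+1}v$ with $t_k\le t_{k+1}\le t_k+S$. We have $t_{k+1}<t^*$, because $S<t^*$ when $k=j+1$, and because $\lambda_k\le r$ otherwise. Next,

$$\det H_{k+1}=\det H_k\,\frac{-q_k^Tp_k}{\nu^2\|Pp_k\|^2}\to0 .$$

In the plane, symmetry and the secant equation $H_{k+1}y_k=s_k$ give

$$H_{k+1}=\frac{s_ks_k^T+(\det H_{k+1})\,y_k^\perp(y_k^\perp)^T}{y_k^Ts_k},$$

where $\perp$ denotes rotation by a right angle. Hence $H_{k+1}\to vv^T/(\nu^2\|Pv\|^2)$. By (17), $p_{k+1}\to\bar p:=(t^*-t_{k+1})v\ne0$, and (16) holds for $k+1$.

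It remains to show that $\lambda=1$ is eventually rejected at iteration $k+1$. If $k+1<k_0$, then $t_{k+1}\le k_0S$, so $\|\bar p\|>S$. If $k+1\ge k_0$, the left side of (5) tends to $-\nu^2\|P\bar p\|^2$. The limit of the right side is at most $-\sigma_2\|\bar p\|^2$, which is smaller. □

The next lemma supplies the local modifications. Here $\mathcal B(z,t)$ is the closed disc with center $z$ and radius $t$, and $C_0$ is an absolute constant.

**Lemma 4.3** *In each of the following statements there is $h\in C^\infty(\mathbb R^2)$ with the stated properties.*

*(a) For some $\vartheta\in(0,1)$, $h$ is supported in $\mathcal B(0,1)$ and equals $\frac12x^T(Q-P)x$ on $\mathcal B(0,\vartheta)$, and $P+\nabla^2h$ stays within $\tau$ of $[P,Q]$.*

*(b) Given $z,v$ and $t>0$, $h$ is supported in $\mathcal B(z,t)$, $\nabla h=v$ near $z$, and $\|\nabla^2h\|\le C_0\|v\|/t$.*

*(c) Given $t,\tau'>0$, a smooth unit vector field $V$ and a smooth function $E$ near $z$, $h$ is supported in $\mathcal B(z,t)$, $V^T\nabla h=E$ near $z$, and*

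$$\|\nabla^2h\|\le C_0\big(|E(z)|/t+\|\nabla E(z)\|\big)+\tau'.$$

**Proof.** (a) Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take $h=\frac12\chi(\ln\|x\|/\ln\vartheta)\,x^T(Q-P)x$ with small $\vartheta$. Its Hessian is $\chi\cdot(Q-P)+O(1/|\ln\vartheta|)$.

(b) Multiply $v^T(x-z)$ by a fixed cutoff function scaled to $\mathcal B(z,t)$.

(c) First use (b) with $v=E(z)V(z)$. This replaces $E$ by $E-V^Tv$, which vanishes at $z$ and has the same gradient there, because $\|V\|\equiv1$. So we may assume $E(z)=0$.

Put $h=0$ on the line through $z$ orthogonal to $V(z)$, and solve $V^T\nabla h=E$ locally by integrating along the flow of $V$. Then $h(z)=0$, $\nabla h(z)=0$ and $\nabla^2h(z)V(z)=\nabla E(z)$. The second derivative along the line is zero, so $\|\nabla^2h(z)\|\le2\|\nabla E(z)\|$. Multiplying $h$ by a fixed cutoff function scaled to a sufficiently small disc gives the stated bound. □

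**Theorem 4.4** *Fix a variant of the algorithm with the original safeguard, $n=2$, $B_0=I$ and $\varepsilon_0>\sigma_1$. Let $\kappa>\kappa_*$, and let $N:(0,1]\to\mathbb N$ be nonincreasing. Then there are $\mu>0$, $t_0\in(0,1]$ and $f\in C^\infty(\mathbb R^2)$, quadratic outside a compact set and with $\mu I\preceq\nabla^2f\preceq\kappa\mu I$, such that $0<\|x_0\|\le t_0$ implies*

$$1\le\|g_k\|\le3\qquad\text{for all }0\le k\le N(\|x_0\|).$$

**Proof.** We modify $f^0$ in three stages. Limits and the symbols $O,o$ refer to $\nu\to0$. Bars denote quantities of the run from $x_0=0$. Neighborhoods of $x_0=0$ may depend on $\nu$.

*Stage 1: the first iterations.* Put $w=g^0(x_0)$. On $f^0$ we have $p_0=-\nu Pw$. Since $\varepsilon_0>\sigma_1$, the unit step satisfies (5) strictly for small $\nu$. Thus $\bar s_0=-\nu u$ and $\bar\delta_0=(0,-2\nu^2)^T$. In Case A put $f^1=f^0$.

In Case B let $\zeta=2\xi/(1-\xi)$ and $f^1=f^0+h_0$. Here $h_0$ comes from Lemma 4.3(b), with support in $\mathcal B(\bar\delta_0,\nu^2)$ and gradient $-\zeta\nu^3u$ near $\bar\delta_0$. For small $\xi$ we have $\|\nabla^2h_0\|\le\tau\nu$. For $x_0$ near $0$, the only change in iteration $0$ is that

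$$y_0=-\nu^3(P^3w+\zeta u).$$

Put $M_k=\nu^2H_k$. Then $M_1$ is the update (6) of $\nu^2I$ by the pair $(Pw,P^3w+\zeta u)$, and $\nu p_1=-M_1P(w-\nu^2P^2w)$. So $M_1$, $\nu p_1$ and $g^0(x_1+p_1)$ are given by smooth functions of $(w,\nu)$ near $(b,0)$. At $\nu=0$ the last of them is

$$\Gamma(w)=w-\frac{\|Pw\|^2}{\|P^2w\|^2+\zeta u^TPw}\,P^2w .$$

By (13), $\nu\bar p_1\to-\frac{1-\xi}2u$ and $\Gamma(b)=b'$. The unit step at iteration $1$ therefore violates (5), being longer than $S$, but it passes the second test. Hence $\lambda_1=1$, and the filter, if there is one, now contains $\phi(g_2)$.

The derivative $D\Gamma(b)$ is invertible for small $\xi$. Indeed, for $\zeta=0$ the vector $\Gamma(w)$ is the projection of $w$ onto the line orthogonal to $P^2w$. So $\Gamma(w)=\alpha(w)(P^2w)^\perp$, where $\alpha$ is homogeneous of degree zero and $\alpha(b)\ne0$. Euler's identity gives $\det D\Gamma(b)=\alpha(b)^2\det P^2\ne0$.

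The matrix $M_2$ is the update of $M_1$ by $(\nu p_1,P\delta_1)$. In the limit $\bar M_1$ is a multiple of $uu^T$, so $\bar M_2\to uu^T/4$ and $\nu\bar p_2\to-\xi u/2$. By Lemma 4.1, the second test rejects all trial points of iteration $2$. For $\lambda=\ell\nu$ with fixed $\ell$, the test (5) becomes in the limit

$$\sigma_2\ell^2\xi^2/2\le\varepsilon_2\|b'\|^2,$$

which we write as $\ell\le\ell^*$. Fix $\ell\in(r\ell^*,\ell^*)$, and from now on let $\nu$ run through the values $r^i/\ell$, $i\to\infty$. Only a bounded number of trial steps with $\lambda>\ell\nu$ have length at most $S$, and each of them fails in the limit. Therefore $\lambda_2=\ell\nu$ for small $\nu$, and $\bar s_2\to-\ell\xi u/2$.

In both cases, all tests up to the choice of $\lambda_j$ are decided by strict inequalities, and

$$\bar s_j/\|\bar s_j\|\to e,\qquad g^0(\bar x_{j+1})\to b',\qquad\bar\delta_j=\nu P\bar s_j. \tag{18}$$

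*Stage 2: a nearly orthogonal pair.* Let $t=\sqrt\nu\,\|\bar s_j\|$, take $h$ from Lemma 4.3(a), and put

$$f^2(x)=f^1(x)+\nu t^2h\big((x-\bar x_j)/t\big).$$

On $\mathcal B(\bar x_j,\vartheta t)$ the gradient is $g^0(x)+\nu(Q-P)(x-\bar x_j)$. For small $\nu$ this disc contains $\mathcal B(\bar x_j,2\|\bar\delta_j\|)$.

Among the points evaluated in iterations $0,\dots,j$, only $\bar x_j$ and $\bar x_j+\bar\delta_j$ lie in $\mathcal B(\bar x_j,t)$. Indeed, the trial points of iteration $j$ are at distance at least $\|\bar s_j\|$ from $\bar x_j$, and the point used for $\bar q_j$ is at distance at least $\min\{1,\lambda_{-1}\}$. In Case B, the remaining points and the support of $h_0$ stay bounded, while $\|\bar x_2\|\to\infty$.

So the run from $0$ is unchanged until $y_j$ is computed. For $x_0$ near $0$ the same step lengths are chosen, and $x_j,s_j,H_j$ depend smoothly on $x_0$. We claim that the derivatives with respect to $x_0$ at $0$ satisfy

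$$Dx_j=O(1),\qquad(Dx_j)^{-1}=O(1),\qquad Ds_j=O(1). \tag{19}$$

Put $d=(Q-P)(x_j-\bar x_j)$, so that $g_j=g^0(x_j)+\nu d$. In Case A we have $x_j=x_0$ and $s_0=-\nu(Pg_0-d/\lambda_{-1})$, which proves (19).

In Case B, the relations $Dw=\nu P$ and $x_2=\nu^{-1}P^{-1}(g^0(x_1+p_1)-b)$ give $Dx_2\to P^{-1}D\Gamma(b)P$. Moreover $\delta_1=P(\nu p_1)+\nu d$ and $s_2=-\ell M_2(Pg_2-d)$. So $s_2$ is given by a smooth function of $(w,d,\nu)$ near $(b,0,0)$, and (19) follows.

In both cases $\delta_j=\nu(Ps_j-d)$ and $y_j=\nu Q\delta_j$. Define

$$z(x_0)=x_j+\delta_j,\qquad\omega(x_0)=y_j^T\hat s_j=\nu^2\,\hat s_j^TQ(Ps_j-d).$$

By (19), $z$ is a local diffeomorphism at $0$ with $(Dz)^{-1}=O(1)$. The function $s\mapsto s^TQPs/\|s\|$ has a bounded derivative, and $d=0$ at $x_0=0$. Hence (13), (18) and (19) give

$$\omega(0)=o(\nu\|\bar\delta_j\|),\qquad\nabla(\omega\circ z^{-1})(\bar z)=O(\nu^2). \tag{20}$$

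*Stage 3: prescribing $y_j^T\hat s_j$.* Consider the open half-plane

$$\Pi=\{x:\pi(x-\bar x_j)>\|\bar s_j\|/2\}.$$

For small $\nu$ it contains $\bar x_{j+1}$ and misses $\mathcal B(\bar x_j,t)$. In Case B it also misses the support of $h_0$, since $\pi(\bar x_2)\to+\infty$.

Now fix $\nu$ so small that everything above holds, that Lemma 4.2 applies, and that the errors in the two limits of (18) are below $\beta_1$. By (20) we may also require

$$C_0\big(2|\omega(0)|/\|\bar\delta_j\|+\|\nabla(\omega\circ z^{-1})(\bar z)\|\big)<\tau\nu/2. \tag{21}$$

Put $\mu=\nu\mu_1$. Let $U$ be a closed disc around $0$ on which the description in Stage 2 is valid. Take it so small that $x_{j+1}\in\Pi$, $x_j\notin\mathcal B(\bar z,\|\bar\delta_j\|/2)$, and $(x_{j+1},s_j)$ satisfies the bounds of Lemma 4.2. Apply that lemma to the compact set

$$\mathcal K=\{(x_{j+1},s_j,y,H_j):x_0\in U,\ \mu^2\|s_j\|\le\|y\|\le\kappa^2\mu^2\|s_j\|\}$$

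to obtain the numbers $\eta_T$. Choose $\eta\in C^\infty(\mathbb R^2)$ with

$$\eta(0)=0,\qquad\nabla\eta(0)=0,\qquad0<\eta(x)\le\eta_{N(\|x\|)}\quad\text{for }0<\|x\|\le1 .$$

A sum of bump functions on overlapping dyadic annuli, with positive coefficients decreasing fast enough, has these properties.

Apply Lemma 4.3(c) on $\mathcal B(\bar z,\|\bar\delta_j\|/2)$ with $V=\hat s_j\circ z^{-1}$, $E=(\eta-\omega)\circ z^{-1}$ and $\tau'=\tau\nu/2$. Let $f$ be $f^2$ plus the resulting function. By (21), $\nu^{-1}\nabla^2f$ stays within $2\tau$ of $[P,Q]$, so $\mu I\preceq\nabla^2f\preceq\kappa\mu I$. Also, $f=f^0$ on $\Pi$ and outside a compact set.

Let $0<\|x_0\|\le t_0$ with $t_0$ small, and put $T=N(\|x_0\|)$. In iterations $0,\dots,j$, the last modification changes only the gradient value used for $y_j$, and now

$$y_j^T\hat s_j=\eta(x_0)\in(0,\eta_T].$$

So the update is performed. The Hessian bounds give $(x_{j+1},s_j,y_j,H_j)\in\mathcal K$, and hence the run described in Lemma 4.2 satisfies (15).

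By induction, the actual run on $f$ coincides with that run for $j<k\le T$. If $x_k\in\Pi$, then (15) and Lemma 4.1 place the points $x_k+\lambda_{k-1}g_k$, $x_k+\lambda p_k$ and $x_k+\nu Ps_k$ in $\Pi$, where $f=f^0$. The filter, if there is one, contains $\phi(g_j)$, which is within $\beta$ of $\phi(b')$. So the second test rejects every trial point, and the filter does not change.

Lemma 4.1 now gives $1<\|g_k\|<3$ for $j<k\le T$. For $k\le j$ the same bounds hold because $g_k$ is close to $b$ or $b'$. □

Theorems 3.5 and 4.4 together give the threshold.

**Corollary 4.5** *Fix $n\ge2$, $\kappa\ge1$ and a variant with the original safeguard, $B_0=I$ and $\varepsilon_0>\sigma_1$. Consider the problems satisfying S1 and S2 with $L=\kappa\mu$. The following are equivalent.*

*(i) $\kappa\le3+2\sqrt2$.*

*(ii) For all $\mu,\Lambda,R$, a bound (12) holds uniformly over these problems.*

*(iii) For all $\mu,\Lambda,R$ and every positive tolerance, the number of iterations needed to bring $\|g_k\|$ below the tolerance is bounded over these problems.*

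*Moreover, let $n=2$ and $\kappa>3+2\sqrt2$. Then there is a $C^\infty$ function satisfying S1 with $L/\mu=\kappa$ such that, for $x_0$ uniformly distributed on the unit disc, the expected number of iterations needed to reach $\|g_k\|<1$ is infinite.*

**Proof.** Theorem 3.5 shows that (i) implies (ii), and (ii) clearly implies (iii).

Let $\kappa>\kappa_*$ and apply Theorem 4.4 with $N(t)=\lceil t^{-2}\rceil$. The Hessian of $f$ is Lipschitz, being smooth and constant outside a compact set. For $n=2$, (iii) then fails with $R=3$ and tolerance $1$. The expectation is infinite because $\|x\|^{-2}$ is not integrable near the origin of the plane.

For $n>2$, construct $f$ for the partition induced on the first two coordinates, and add $\mu/2$ times the sum of squares of the other coordinates. A run started in the plane of the first two coordinates stays there. The additional filter components are zero and never satisfy the inequality in (3), so the run is the same as for $n=2$. □

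The example chooses the scale $\mu$ in terms of $\kappa$ and the parameters, and we do not claim that it exists for every prescribed $\mu$. By Theorem 3.5, the safeguard (8) excludes such examples at every scale and every condition number.
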